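# A Finite Concave Minimization Algorithm with Polylogarithmically Many Expected Steps on Perturbed Problems of Fixed Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm for minimizing $\varphi(Bx)+d\cdot x$ over a polytope with at most $V$ extreme points, where $\varphi$ is a concave function of $k$ variables known only through its values. The algorithm always stops at an exact, extreme point optimal solution. If a linear term $\xi\cdot Bx$ is added to the objective, with $\xi$ uniform on $[-\sigma,\sigma]^k$, it solves the perturbed problem in an expected number of steps and function evaluations at most
$$C_k(1+L/\sigma)^{(k+1)/2}\log^2V.$$
Here $L$ is a slope bound obtained from the range of $\varphi$ on an enclosing simplex, and $C_k$ depends only on $k$. The polytope may be degenerate and may have arbitrary real data. No encoding length or separation between extreme points enters the bound. For fixed $k$, the number of linear programs solved is polynomial in the number of steps. When $L/\sigma$ is large and $V$ is large relative to it, no exact algorithm can improve the evaluation bound by more than a factor of order $\log V$.

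**Key words.** Concave minimization, polyhedral underestimation, smoothed analysis, global optimization.

## 1. Introduction

This article concerns the work needed to solve exactly the problem (P) given by
$$\min f(x)=\varphi(Bx)+d\cdot x,\quad\text{subject to }x\in X.$$
Here $X=\{x\in R^n\mid Ax\le b\}$ is nonempty and compact, $A$ is $p\times n$, $B$ is $k\times n$, and $\varphi$ is concave on an open convex set $Y\subseteq R^k$. We call $k$ the *rank*. Every concave objective has this form with $k=n$, $B=I$ and $d=0$. The problem is already NP-hard when $k=1$ and $\varphi$ is quadratic [14].

As is customary for simplicial methods, we assume that $K=BX$ lies in a known $k$-simplex $S\subseteq Y$. After a slight enlargement of $S$, there is a $\rho>0$ such that $S$ contains every point within distance $\rho$ of $K$. Let $L>0$ satisfy
$$L\ge\frac{\max_S\varphi-\min_S\varphi}{\rho}.\tag{1}$$
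Let $V\ge2$ be a known upper bound on the number of extreme points of $X$, for instance $V=p^n$.

Benson and Sayin [4] proved that an optimal extreme point can be found in finitely many steps from function values and linear programs of fixed size. Their method combines branch and bound with neighbor generation, and it stops because the extreme points are eventually exhausted. That argument gives no bound below the number of extreme points. Other finite simplicial methods are due to Nast [13] and to Locatelli and Thoai [10]. Locatelli and Raber [9] proved finiteness of pure $\omega$-subdivision under additional hypotheses. The classical methods are described in [6].

For fixed rank, approximation schemes are known for several classes of objectives [12, 16]. The closest earlier result on exact solution is that of Kelner and Nikolova [8], in the framework of smoothed analysis [15]. They randomly perturb the subspace on which a quasi-concave objective depends, and bound the expected number of extreme points of the projection of $X$. Their objectives are more general than ours, but their polynomial bound is for integral polytopes with polynomially bounded coordinates. We place no such restriction on $X$, and we do not enumerate its projection.

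For $\xi\in R^k$, let $(P_\xi)$ be problem (P) with $d$ replaced by $d+B^T\xi$. We present an algorithm with the following properties, assuming exact real arithmetic.

(i) On every instance it finds an optimal extreme point within $V+1$ steps, without neighbor generation.

(ii) If $\xi$ is uniform on $[-\sigma,\sigma]^k$, its expected number of steps on $(P_\xi)$ is at most
$$C_k(1+L/\sigma)^{(k+1)/2}\log^2V.$$

(iii) A run of $J$ steps uses at most $k+1+(2k+1)J$ evaluations and $C_kJ^{\lceil k/2\rceil+1}$ linear programs, all with feasible region $X$.

(iv) If $L\ge28k^2\sigma$ and $V\ge C_k(L/\sigma)^{k+1}$, its evaluation bound is optimal up to a factor $C_k\log V$.

Property (i) contains the guarantee of [4]. For fixed $k$ and $L/\sigma$, property (ii) replaces the number of extreme points by the square of its logarithm, in expectation. The main difficulty is that extreme points may cluster at arbitrarily many length scales. A linear convergence rate followed by rounding would therefore give a bound depending on the numerical data. The bound in (ii) does not depend on the distances between extreme points.

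The bounding procedure is the concave polyhedral underestimation described by Horst and Tuy [6, Chapter VI]. As in [4], each affine interpolant is minimized over all of $X$. We add small, decreasing *tilts* to the linear objectives. The analysis adapts three known ideas: isolation of an optimum by random costs [3], economical coverings by caps and Macbeath regions [1, 2], and Dudley's displacement of points along normal directions [5]. To our knowledge, the tilting rule and the results (ii) and (iv) are new.

Section 2 develops the bounding procedure and the geometric estimates. Section 3 states and analyzes the algorithm. Section 4 proves the lower bound.

## 2. Theoretical Prerequisites

Throughout, $|\cdot|$ is the Euclidean norm, $e^1,\dots,e^k$ are the unit vectors, and $\log$ has base 2. The letter $C$ denotes positive constants that depend only on $k$ and may change between occurrences.

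Let $Z\subseteq S$ be a finite set containing the vertices of $S$. For $y\in S$ define
$$g_Z(y)=\max\Big\{\sum_{z\in Z}\mu_z\varphi(z)\ \Big|\ \sum_z\mu_zz=y,\ \sum_z\mu_z=1,\ \mu\ge0\Big\}.$$
Let $\mathcal A(Z)$ be the set of affine functions that are at least $\varphi$ on $Z$ and equal $\varphi$ at some $k+1$ affinely independent points of $Z$.

**THEOREM 1.**

(i) *The function $g_Z$ is concave, satisfies $\min_S\varphi\le g_Z\le\varphi$, agrees with $\varphi$ on $Z$, and does not decrease when $Z$ is enlarged.*

(ii) *On $S$ we have $g_Z=\min_{a\in\mathcal A(Z)}a$. The set $\mathcal A(Z)$ has at most $C|Z|^{\lceil k/2\rceil}$ members.*

(iii) *Both $\varphi$ and $g_Z$ are $L$-Lipschitz on $K$. If $a\in\mathcal A(Z)$ agrees with $g_Z$ at a point of $K$, then $|\nabla a|\le L$.*

(iv) *Let $w\in R^n$. If $(a,x)$ minimizes $a(Bx)+w\cdot x$ over $\mathcal A(Z)\times X$, then $a(Bx)=g_Z(Bx)$, and $x$ minimizes $g_Z(Bx)+w\cdot x$ over $X$.*

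*Proof.* (i) This follows from the definition and the concavity of $\varphi$.

(ii) By linear programming duality, $g_Z(y)$ is the least value of $a(y)$ over the affine functions with $a\ge\varphi$ on $Z$. These form a pointed polyhedron in $R^{k+1}$ whose vertex set is $\mathcal A(Z)$. By the upper bound theorem [11], such a polyhedron with $|Z|$ inequalities has at most $C|Z|^{\lfloor(k+1)/2\rfloor}$ vertices.

(iii) Let $g$ be $\varphi$ or $g_Z$, and let $s\ne0$ be a supergradient of $g$ at $y\in K$. Then $g(y-\rho s/|s|)\le g(y)-\rho|s|$, so (1) and part (i) give $|s|\le L$. Both assertions follow.

(iv) This follows from (ii) by interchanging the two minimizations. ∎

We next study the perturbed problems. Fix $\sigma>0$, and let $\xi$ be uniform on $[-\sigma,\sigma]^k$ in all probability statements. Let $m(\zeta)$ be the optimal value of $(P_\zeta)$. For $y\in K$ define
$$G(y)=\min\{d\cdot x\mid x\in X,\ Bx=y\},$$
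$$\varepsilon(y,\zeta)=G(y)+\varphi(y)+\zeta\cdot y-m(\zeta).$$
Since some extreme point is optimal, $m$ is a minimum of at most $V$ affine functions. The *excess* $\varepsilon(y,\zeta)$ is nonnegative and convex in $\zeta$. For each $\zeta$ it vanishes at some $y\in K$.

Put $r=\sigma/V^2$. Call $\xi\in[-\sigma,\sigma]^k$ *stable* if $m$ is affine on each of the segments $\xi+[-r,r]e^l$, $l=1,\dots,k$.

**THEOREM 2.** *The probability that $\xi$ is not stable is at most $k/V$. If $\xi$ is stable and $\varepsilon(y^*,\xi)=0$, then for all $y\in K$,*
$$\varepsilon(y,\zeta)=\varepsilon(y,\xi)+(\zeta-\xi)\cdot(y-y^*)\quad\text{whenever }\|\zeta-\xi\|_1\le r,\tag{2}$$
$$\varepsilon(y,\xi)\ge r\|y-y^*\|_\infty.\tag{3}$$

*Proof.* On a line parallel to a coordinate axis, $m$ has fewer than $V$ breakpoints. Each excludes an interval of length $2r$. Hence the probability of instability is at most $kVr/\sigma=k/V$.

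Let $\xi$ be stable. On each of the $k$ segments, $\varepsilon(y^*,\cdot)$ is affine, nonnegative and zero at the midpoint, so it vanishes there. By convexity and nonnegativity it vanishes on their convex hull. This gives (2). Taking $\zeta=\xi\pm re^l$ in (2) gives (3). ∎

The following packing estimate is the source of the exponent $(k+1)/2$. It allows the vectors $z_i$ to have arbitrary nonzero lengths.

**THEOREM 3.** *Let $R\ge1$. Suppose that $s_i,z_i\in R^k$, $i=1,\dots,N$, satisfy $|s_i|\le R$, $z_i\ne0$, and*
$$(s_i-s_j)\cdot(z_i-z_j)\ge3(|z_i|+|z_j|)\qquad(i\ne j).$$
*Then $N\le3^kR^{(k+1)/2}$.*

*Proof.* Put $u_i=z_i/|z_i|$ and $Q_i=\{w\mid |w|\le\sqrt R,\ |w\cdot u_i|\le1\}$. We claim that the sets $s_i+Ru_i+Q_i$ are disjoint. Otherwise $s_i+Ru_i+w_i=s_j+Ru_j+w_j$ for some $i\ne j$, $w_i\in Q_i$ and $w_j\in Q_j$. With $\theta=|u_i-u_j|$,
$$(s_i-s_j)\cdot u_i=-\tfrac12R\theta^2+(w_j-w_i)\cdot u_i\le-\tfrac12R\theta^2+2+\sqrt R\,\theta\le\tfrac52.$$
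Likewise $(s_j-s_i)\cdot u_j\le5/2$. Multiplying these inequalities by $|z_i|$ and $|z_j|$ and adding contradicts the hypothesis.

Each $Q_i$ contains an ellipsoid with semiaxes $1,\sqrt R,\dots,\sqrt R$, and all the translated sets lie in the ball of radius $3R$. A comparison of volumes finishes the proof. ∎

We now describe the possible outcomes of the linear programs. Let $W$ be the finite set of images $Bx$ of extreme points of $X$. Put
$$\Lambda=2L+\sqrt k\,\sigma,\qquad\lambda=\sigma/\Lambda\le1.$$
Let $\Gamma$ be the set of pairs $(y,t)$ such that $y\in W$, $|t|\le\Lambda$, and $y$ minimizes $G(z)+t\cdot z$ over $z\in K$. This set does not depend on $\xi$. Adding two optimality inequalities gives
$$(t-t')\cdot(y-y')\le0\qquad\text{for }(y,t),(y',t')\in\Gamma.\tag{4}$$

Let $\Omega=[-2\sigma,2\sigma]^k$. For $y\in W$ and $\delta\ge0$ put
$$q(y,\zeta)=\varepsilon(y,\zeta)-\min_{\zeta'\in\Omega}\varepsilon(y,\zeta'),\qquad D(y,\delta)=\{\zeta\in\Omega\mid q(y,\zeta)\le\delta\}.$$
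On $\Omega$ we have $0\le q\le\varepsilon$, and $q(y,\cdot)$ is convex with minimum zero. Moreover,
$$q(y,\cdot)-q(y',\cdot)\ \text{ is affine with gradient }y-y'.\tag{5}$$

To avoid any dependence on length scales, we classify the sets $D(y,\delta)$ by volume rather than by $\delta$. For $v>0$, let $W_v$ consist of those $y\in W$ for which
$$v\le\operatorname{vol}D(y,\delta)<2v\tag{6}$$
holds for some $\delta\ge0$. The volume is nondecreasing and right-continuous in $\delta$, so there is a least such $\delta$. With $v$ understood, we denote it by $\delta_y$. For an ellipsoid $E$ centered at the origin, write $h(E,z)=\max_{w\in E}w\cdot z$.

**THEOREM 4.** *There are constants $C_1,C_2\ge1$, depending only on $k$, with the following property. For each $v>0$, the pairs $(y,t)\in\Gamma$ with $y\in W_v$ can be divided into at most $C\sigma^k/v$ groups. Each group has associated points $c,\bar t$ and an ellipsoid $E$ centered at the origin, with $0<\operatorname{vol}E<2v$, such that its members satisfy:*

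(i) *$\lambda(t-\bar t)\in E$;*

(ii) *$h(E,y-y')\le C_1\max\{\delta_y,\delta_{y'}\}$ for any two members $(y,t),(y',t')$;*

(iii) *$D(y,\delta)\subseteq c+C_2E$ whenever (6) holds.*

*Proof.* By John's theorem [7], for each $y\in W_v$ there are a point $c_y$ and an ellipsoid $E_y$ centered at the origin with
$$c_y+E_y\subseteq D(y,\delta_y)\subseteq c_y+kE_y.$$
Thus $v/k^k\le\operatorname{vol}E_y<2v$. Put $\alpha=1/(2k^k(23k)^{k-1})$.

*A comparison.* Suppose that $\delta_{y'}\le\delta_y$ and that $q(y,\zeta')\le2\delta_y$ for some $\zeta'\in c_{y'}+\frac12E_{y'}$. We claim that
$$h(E_{y'},y-y')\le6\delta_y,\qquad c_{y'}+E_{y'}\subseteq c_y+23kE_y,\qquad\alpha E_y\subseteq E_{y'}.\tag{7}$$

The affine function in (5) is at most $2\delta_y$ at $\zeta'$. It is at least $-\delta_y$ on $c_{y'}+E_{y'}$, which contains $\zeta'+\frac12E_{y'}$. This proves the first assertion.

On $c_{y'}+E_{y'}\subseteq\zeta'+\frac32E_{y'}$, the same function is therefore at most $11\delta_y$, so $q(y,\cdot)\le12\delta_y$ there. Choose $\zeta_0\in\Omega$ with $q(y,\zeta_0)=0$. For $\zeta\in c_{y'}+E_{y'}$, convexity shows that $\bar\zeta=(\zeta+11\zeta_0)/12$ belongs to $D(y,\delta_y)$. Hence $\zeta=12\bar\zeta-11\zeta_0\in c_y+23kE_y$, which is the second assertion.

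In particular, $E_{y'}\subseteq23kE_y$. In coordinates where $E_y$ is the unit ball, the semiaxes of $E_{y'}$ are at most $23k$ and their product is at least $1/(2k^k)$. Each is therefore at least $\alpha$, and (7) is proved.

*The groups.* Among the pairs not yet assigned, choose a *leader* $(y,t)$ with the largest $\delta_y$. Its group consists of all unassigned pairs $(y',t')$ with
$$c_{y'}-c_y\in\tfrac\alpha2E_y,\qquad\lambda(t'-t)\in E_y.\tag{8}$$
Set $(c,\bar t,E)=(c_y,t,E_y)$ for this group, and repeat. Property (i) is immediate.

For each member we have $c_{y'}\in D(y,\delta_y)$, so (7) applies with $\zeta'=c_{y'}$. Let $y',y''$ come from two members, with $\delta_{y''}\le\delta_{y'}$. Then $c_{y''}-c_{y'}\in\alpha E\subseteq E_{y'}$, so (7) also applies to $y',y''$. It gives
$$\alpha\,h(E,y'-y'')\le h(E_{y''},y'-y'')\le6\delta_{y'}.$$
This proves (ii) with $C_1=6/\alpha$.

If $D(y',\delta)$ satisfies (6), it contains $c_{y'}+E_{y'}$ and has volume at most $2k^k\operatorname{vol}E_{y'}$. A convex set containing a unit ball and a point at distance $\ell$ from its center contains a cone of volume at least $\ell/C$. Hence $D(y',\delta)\subseteq c_{y'}+CE_{y'}$. Together with (7), this proves (iii).

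*The number of groups.* Consider any finite initial sequence of leaders $(y_i,t_i)$, and abbreviate their data by $c_i,E_i,\delta_i$. The sets
$$M_i=c_i+\lambda t_i+\tfrac12E_i$$
lie in $[-3\sigma,3\sigma]^k$ and have volume at least $v/(2k)^k$. It suffices to show that no point lies in more than $C$ of them. This also shows that the construction ends.

Suppose that $w\in M_i$ for all $i$ in a set $I$, and let $o$ be the first index in $I$. Put $\zeta_i=w-\lambda t_i\in c_i+\frac12E_i$. By (5) and (4),
$$q(y_o,\zeta_i)+q(y_i,\zeta_o)=q(y_o,\zeta_o)+q(y_i,\zeta_i)+\lambda(t_o-t_i)\cdot(y_o-y_i)\le2\delta_o.$$
Thus (7) gives $c_i+E_i\subseteq c_o+23kE_o$ and $\alpha E_o\subseteq E_i$ for all $i\in I$.

Since $\lambda t_i=w-\zeta_i$, the points $(c_i,\lambda t_i)$, $i\in I$, lie in one translate of $23k(E_o\times E_o)$. A later leader fails (8) for every earlier leader, so no difference of two of these points lies in $\frac{\alpha^2}2(E_o\times E_o)$. A comparison of volumes in $R^{2k}$ gives $|I|\le C$. ∎

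Call a finite subset of $\Gamma$ *$\xi$-separated* if $\varepsilon(y,\xi)>0$ for each member and any two distinct members satisfy
$$(t'-t)\cdot(y-y')\ge\tfrac14\max\{\varepsilon(y,\xi),\varepsilon(y',\xi)\}.\tag{9}$$

**THEOREM 5.** *There is a nonnegative measurable function $N$ with*
$$\mathbb E\,N(\xi)\le C(1+L/\sigma)^{(k+1)/2}\log V$$
*such that, for every stable $\xi$, every $\xi$-separated set has at most $N(\xi)$ members.*

*Proof.* Form the groups of Theorem 4 for each
$$v=2^{-i}(4\sigma)^k,\qquad i=0,1,\dots,\big\lceil\log\big(4\,k!\,(2V^2)^k\big)\big\rceil.\tag{10}$$
Call a group *active* if $\xi\in c+C_2E$, and let $\nu(\xi)$ be the total number of active groups. For each $v$ there are at most $C\sigma^k/v$ groups, and each is active with probability at most $Cv/\sigma^k$. Hence $\mathbb E\,\nu(\xi)\le C\log V$.

Let $\xi$ be stable, and consider a $\xi$-separated set. For a member $(y,t)$, identity (2) shows that $D(y,q(y,\xi))$ contains at least half of $\{\zeta\mid\|\zeta-\xi\|_1\le r\}$. Its volume therefore lies between $(2r)^k/(2\cdot k!)$ and $(4\sigma)^k$. So (6) holds with $\delta=q(y,\xi)$ for one of the values $v$ in (10). Assign $(y,t)$ to its group for this $v$. The group is active by Theorem 4(iii), and
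$$\delta_y\le q(y,\xi)\le\varepsilon(y,\xi).\tag{11}$$

Let $(y_i,t_i)$, $i=0,\dots,M$, be the members assigned to one group. Write $\varepsilon_i=\varepsilon(y_i,\xi)$, and number them so that $\varepsilon_0$ is least. Let $E$ be the image of the unit ball under the matrix $T$, and put
$$z_i=T^T(y_i-y_0),\qquad s_i=-24C_1T^{-1}(t_i-\bar t)\qquad(i=1,\dots,M).$$
By (9), $z_i\ne0$. By Theorem 4 and (11), $|s_i|\le24C_1/\lambda$ and $|z_i|=h(E,y_i-y_0)\le C_1\varepsilon_i$. For $i\ne j$, (9) then gives
$$(s_i-s_j)\cdot(z_i-z_j)\ge6C_1\max\{\varepsilon_i,\varepsilon_j\}\ge3(|z_i|+|z_j|).$$
Theorem 3 yields $M+1\le C\lambda^{-(k+1)/2}$. We may thus take $N(\xi)=C\lambda^{-(k+1)/2}\nu(\xi)$. ∎

## 3. The Algorithm

### 3.1. ALGORITHM STATEMENT

The algorithm keeps the set $Z_j$ of points at which $\varphi$ has been evaluated. The pieces of $g_{Z_j}$ subdivide $S$, and minimizing each piece over $X$ yields a global lower bound. The same minimization is also carried out with $2k$ small tilts. Because the tilts decrease, each step limits how far from the optimum all later points can lie.

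**Step 0.** Let $Z_1$ be the vertex set of $S$, and evaluate $\varphi$ on it. Set $\mathrm{UB}_0=+\infty$ and $j=1$.

**Step $j$, $j\ge1$.**

*j.1.* Compute $\mathcal A(Z_j)$. Set $\eta_j=L/(jV^2)$ and $U_j=\{0,\pm\eta_je^1,\dots,\pm\eta_je^k\}$.

*j.2.* For each $u\in U_j$ and each $a\in\mathcal A(Z_j)$, find an optimal extreme point of the linear program
$$\min\ a(Bx)+d\cdot x+u\cdot Bx,\quad\text{subject to }x\in X.$$
For each $u$, let $a^{j,u}$ give the least optimal value, and let $x^{j,u}$ be the corresponding solution. Let $\mathrm{LB}_j$ be this least value for $u=0$.

*j.3.* Evaluate $\varphi$ at those points $Bx^{j,u}$ that are new. Let $\mathrm{UB}_j$ be the minimum of $\mathrm{UB}_{j-1}$ and the values $f(x^{j,u})$, $u\in U_j$. Keep an extreme point $x^c$ with $f(x^c)=\mathrm{UB}_j$.

*j.4.* If $\mathrm{LB}_j=\mathrm{UB}_j$, return $x^c$ and stop. Otherwise set $Z_{j+1}=Z_j\cup\{Bx^{j,u}\mid u\in U_j\}$ and go to step $j+1$.

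Ties may be broken by any fixed measurable rule, such as the lexicographic one. The algorithm does not use $\sigma$.

### 3.2. CONVERGENCE

We first treat an arbitrary instance, with no perturbation. Let $J$ denote the index of the last step.

**THEOREM 6.** *The algorithm stops with $J\le V+1$ and returns an extreme point optimal solution of problem (P). It uses at most $k+1+\min\{V,(2k+1)J\}$ evaluations and at most $CJ^{\lceil k/2\rceil+1}$ linear programs.*

*Proof.* By Theorem 1, $\mathrm{LB}_j\le\min_Xf\le\mathrm{UB}_j$. So the returned extreme point is optimal.

If $Bx^{j,0}\in Z_j$, then Theorem 1 gives $\mathrm{LB}_j=f(x^{j,0})\ge\mathrm{UB}_j$, and the algorithm stops. Every other step adds a new point of $W$ to $Z_j$. Since $|W|\le V$, we get $J\le V+1$.

Each step evaluates at most $2k+1$ new points, all in $W$. This and Theorem 1(ii) give the remaining counts. ∎

The next theorem is the main result.

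**THEOREM 7.** *Fix any instance of problem (P), with $L$ satisfying (1), and any $\sigma>0$. If $\xi$ is uniform on $[-\sigma,\sigma]^k$, the algorithm applied to $(P_\xi)$ satisfies*
$$\mathbb E\,J\le C(1+L/\sigma)^{(k+1)/2}\log^2V,$$
*where $C$ depends only on $k$. A bound of the same form holds for the expected number of evaluations.*

*Proof.* If $L/\sigma>V$, the result follows from Theorem 6. Assume therefore that $L/\sigma\le V$. By Theorems 2 and 6, unstable values of $\xi$ contribute at most $k(V+1)/V\le2k$ to $\mathbb E\,J$.

Fix a stable $\xi$, and let $y^*$ be as in Theorem 2. We consider only steps $j$ with $2L/\sigma\le j\le J$. For these, $\eta_j\le r/2$.

*One pair from each step.* For $y\in K$ put
$$H_j(y)=G(y)+g_{Z_j}(y)+\xi\cdot y-m(\xi),$$
and let
$$\gamma_j=\max_{y\in K}\big[\eta_j\|y-y^*\|_\infty-H_j(y)\big].$$
The functions $H_j$ are nondecreasing in $j$ and at most $\varepsilon(\cdot,\xi)$. Taking $y=y^*$ shows that $\gamma_j\ge0$.

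We have $\eta_j\|z\|_\infty=\max_{u\in U_j}(-u\cdot z)$. By Theorem 1(iv), $Bx^{j,u}$ minimizes $H_j(y)+u\cdot y$ over $K$. Hence there is a $u_j\in U_j$ for which $y_j=Bx^{j,u_j}$ satisfies
$$\gamma_j=-u_j\cdot(y_j-y^*)-H_j(y_j).\tag{12}$$
Put
$$a_j=a^{j,u_j},\qquad t_j=\nabla a_j+\xi+u_j,\qquad\varepsilon_j=\varepsilon(y_j,\xi).$$
By Theorem 1, $a_j(y_j)=g_{Z_j}(y_j)$ and $|\nabla a_j|\le L$. Optimality in step j.2 shows that $d\cdot x^{j,u_j}=G(y_j)$ and $(y_j,t_j)\in\Gamma$.

*Separation.* Let $i<j$. Since $y_i\in Z_j$, we have $a_j(y_i)\ge\varphi(y_i)$. Using (12) and then (3),
$$[G(y_i)+t_j\cdot y_i]-[G(y_j)+t_j\cdot y_j]\ge\varepsilon_i+u_j\cdot(y_i-y^*)+\gamma_j\ge\tfrac12\varepsilon_i+\gamma_j.$$
Also $G(y_j)+t_i\cdot y_j\ge G(y_i)+t_i\cdot y_i$. Adding the two inequalities gives
$$(t_j-t_i)\cdot(y_i-y_j)\ge\tfrac12\varepsilon_i+\gamma_j.\tag{13}$$

Suppose that $\varepsilon_i=\varepsilon_j=0$. Then $y_i=y_j=y^*$ by (3), and (13) forces $\gamma_j=0$. Thus $H_j\ge0$ and $\mathrm{LB}_j=m(\xi)$. An optimal solution was found in step $i$, so $j=J$. It follows that at most two of the steps considered have zero excess. Let $I$ be the set of the others, so that
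$$J\le2L/\sigma+2+|I|.\tag{14}$$

*Growth of the excess.* Let $i<j<l$ belong to $I$, with $\varepsilon_i\le\varepsilon_j$. We claim that
$$\varepsilon_l\le24kV^7\varepsilon_j.\tag{15}$$

The function $\varphi-g_{Z_j}$ is $2L$-Lipschitz on $K$ and vanishes at $y_i$. By (12) and (3),
$$\gamma_j\le\varepsilon_j-H_j(y_j)=\varphi(y_j)-g_{Z_j}(y_j)\le2L|y_j-y_i|\le4\sqrt k\,L\varepsilon_j/r.$$

Next, (12) and $\gamma_l\ge0$ give $H_j(y_l)\le H_l(y_l)\le\eta_l\|y_l-y^*\|_\infty$. Since $j\le V$, the definition of $\gamma_j$ yields
$$\gamma_j\ge(\eta_j-\eta_l)\|y_l-y^*\|_\infty\ge\frac{L}{2V^4}\|y_l-y^*\|_\infty.$$

Finally, $G(y_l)+t_l\cdot y_l\le G(y^*)+t_l\cdot y^*$. Therefore
$$\varepsilon_l\le\varphi(y_l)-\varphi(y^*)-(\nabla a_l+u_l)\cdot(y_l-y^*)\le3\sqrt k\,L\|y_l-y^*\|_\infty.$$
These three estimates give $\varepsilon_l\le24kV^4(L/r)\varepsilon_j$. Since $L/r\le V^3$, (15) follows.

*Counting.* Partially order $I$ by writing $i\prec j$ when $i<j$ and $\varepsilon_j>2\varepsilon_i$. If a chain has $s\ge3$ elements, then (15), applied to its first, second and last elements, gives $2^{s-2}\le24kV^7$. Thus every chain has at most $C\log V$ elements.

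Label each index by the length of the longest chain ending there. If $i<j$ have the same label, then $\varepsilon_j\le2\varepsilon_i$, and (13) implies (9). The indices with a given label therefore yield distinct pairs forming a $\xi$-separated set. By Theorem 5,
$$|I|\le C\,N(\xi)\log V.$$
Substitute this in (14) and take expectations. Since $(k+1)/2\ge1$, the term $2L/\sigma$ is absorbed. The bound on evaluations follows from Theorem 6. ∎

### 3.3. COMPUTATIONAL BENEFITS

First, only values of $\varphi$ are needed, and after step 0 they are taken only at images of extreme points. A valid $L$ costs one additional evaluation. If $\bar y$ is the barycenter of $S$, then $\bar y-(y-\bar y)/k\in S$ for every $y\in S$, so concavity gives
$$\max_S\varphi-\min_S\varphi\le(k+1)\big(\varphi(\bar y)-\min_S\varphi\big).$$
The minimum is attained at a vertex of $S$, and the estimate loses at most a factor $k+1$.

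Second, the linear programs differ only in their objectives, so an optimal basis of one is a feasible starting basis for the next. Degenerate extreme points need no special treatment, because their neighbors are never listed.

Third, take $V=p^n$ and $0<\theta<1$. By Theorems 6 and 7 and Markov's inequality, with probability at least $1-\theta$ the number of linear programs is at most
$$\Big(C\theta^{-1}(1+L/\sigma)^{(k+1)/2}\,n^2\log^2p\Big)^{\lceil k/2\rceil+1}.$$
For fixed $k$ this is polynomial in $n$, $\log p$, $L/\sigma$ and $1/\theta$, for arbitrary real data.

Fourth, Theorem 7 also holds when $\xi$ is normal with mean zero and covariance $\sigma^2I$. The theorem applies to every translate of the cube, since a translation only changes $d$. The normal density is bounded by a weighted sum of the uniform densities on the cubes $2\sigma z+[-\sigma,\sigma]^k$, $z\in\mathbb Z^k$, with total weight at most $C$.

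The method also has costs. Unlike the algorithm of [4], it computes the pieces of an underestimating function, and the number of linear programs per step can grow. Our worst-case bound on linear programs is consequently larger than the one implicit in [4]. The constants grow rapidly with $k$, and we make no claim about practical performance. Finally, the solution in Theorem 7 is exact for $(P_\xi)$ and need not be optimal for the unperturbed problem.

## 4. A Lower Bound

Call an algorithm *exact* if it returns an optimal solution of $(P_\xi)$ for every $\xi$ and every concave $\varphi$ on $R^k$ satisfying (1). It may know all the other data and perform unlimited computation, but it learns about $\varphi$ only by evaluating it at points of $R^k$. Randomized algorithms that never err are included.

**THEOREM 8.** *There is a constant $C_3$, depending only on $k$, with the following property. Let $L\ge28k^2\sigma$ and $V\ge C_3(L/\sigma)^{k+1}$. Then there is an instance of problem (P) with $n=k+1$, with at most $V$ extreme points, and satisfying (1), for which every exact algorithm makes at least*
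$$C_3^{-1}(L/\sigma)^{(k+1)/2}\log V$$
*evaluations in expectation on $(P_\xi)$, where $\xi$ is uniform on $[-\sigma,\sigma]^k$.*

*Proof. The instance.* Put $\beta=L/(4k^2)\ge7\sigma$. For a positive integer $N$, choose a set $\mathcal N$ of at most $CN^{(k-1)/2}$ unit vectors such that every unit vector is within $N^{-1/2}$ of one of them. Let
$$W_0=\{0\}\cup\{2^{-i}u\mid u\in\mathcal N,\ i=0,\dots,N\}.$$
This set has at most $CN^{(k+1)/2}$ points. If $C_3$ is large enough, we can choose $N$ so that
$$|W_0|\le V,\qquad N\ge(\beta/\sigma)^2,\qquad\log N\ge(\log V)/C.$$

Put $\psi(y)=\beta|y|^{1+1/N}$, $\varphi=-\psi$, and
$$X=\operatorname{conv}\big\{\big(y,\ \psi(y)+\tfrac\sigma2|y|\big)\ \big|\ y\in W_0\big\}.$$
Let $B$ select the first $k$ coordinates and $d$ the last. Let $S$ be a regular simplex centered at the origin with inradius 2, and take $\rho=1$. The circumradius is $2k$, so $0\le\psi\le L$ on $S$ and (1) holds.

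At the generating point above $y\in W_0$, the objective of $(P_\xi)$ equals $\frac\sigma2|y|+\xi\cdot y$. If $|\xi|<\sigma/2$, concavity shows that the origin is the unique optimal solution, with value zero.

*Regions that must be examined.* Let $|\xi|<\sigma/2$ and $\beta/N\le\tau\le\sigma/2$. Suppose that $u\in\mathcal N$ satisfies
$$\tfrac\sigma2+\xi\cdot u<\tau.\tag{16}$$
For $0\le i\le N$, put $R=2^{-i}$ and $\mu=\beta R^{1/N}\in[\beta/2,\beta]$, and define
$$\ell(z)=(\mu+3\tau)\,u\cdot z-2\tau R,\qquad O(i,u)=\{z\mid\ell(z)>\psi(z)\}.$$

The concave function $\tilde\varphi=-\max\{\psi,\ell\}$ satisfies (1), because $\ell\le4k\beta\le L$ on $S$. It agrees with $\varphi$ outside $O(i,u)$, and in particular at the origin. At $Ru$ it equals $\varphi(Ru)-\tau R$. By (16), the origin is not optimal for $\tilde\varphi$. An exact algorithm run on $\varphi$ must therefore evaluate it somewhere in $O(i,u)$.

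We now locate this region. Write a point of it as $z=\kappa Rw$, with $\kappa>0$ and $|w|=1$. Since $\kappa^{1/N}\ge1+(\ln\kappa)/N$, the inequality $\ell(z)>\psi(z)$ implies
$$0\le(\mu+3\tau)(1-u\cdot w)<3\tau-\frac{2\tau}\kappa-\frac\mu N\ln\kappa.$$
If $\kappa\le1$, the right side is at most $2\tau-\tau/\kappa$, because $\mu/N\le\tau$ and $-\ln\kappa\le1/\kappa-1$. If $\kappa\ge1$, it is at most $3\tau-(\mu/N)\ln\kappa$. In both cases we obtain
$$-1<\log\kappa<9\tau N/\beta,\qquad|w-u|^2<12\tau/\beta.$$
Since $\tau N/\beta\ge1$, the regions $O(i,u)$ and $O(i',u')$ are disjoint whenever
$$|i-i'|\ge10\tau N/\beta\qquad\text{or}\qquad|u-u'|\ge7\sqrt{\tau/\beta}.\tag{17}$$

*Counting the regions.* Suppose that
$$\tfrac\sigma2-\tfrac\tau2<|\xi|\le\tfrac\sigma2-\tfrac\tau4,\tag{18}$$
and put $u_0=-\xi/|\xi|$. For unit vectors $u$,
$$\tfrac\sigma2+\xi\cdot u=\tfrac\sigma2-|\xi|+\tfrac12|\xi|\,|u-u_0|^2.$$
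Thus (16) holds whenever $|u-u_0|\le\sqrt{2\tau/\sigma}$.

The spherical cap of radius $\sqrt{\tau/\sigma}$ about $u_0$ contains at least $(\beta/\sigma)^{(k-1)/2}/C$ points at mutual distance at least $9\sqrt{\tau/\beta}$. For $k=1$, take $u_0$ alone. Replace each point by a nearest member of $\mathcal N$. This moves it by at most
$$N^{-1/2}\le\sqrt{\tau/\beta}\le\sqrt{\tau/(7\sigma)}.$$
The resulting directions satisfy (16) and, pairwise, the second condition in (17).

Take for $i$ the multiples of $\lceil10\tau N/\beta\rceil$ in $[0,N]$. There are at least $\beta/(11\tau)$ of them. Under (18), the number of disjoint regions, and hence of evaluations, is therefore at least
$$C^{-1}(\beta/\sigma)^{(k-1)/2}\,\beta/\tau.$$

The event (18) has probability at least $\tau/(C\sigma)$, so it contributes at least $(\beta/\sigma)^{(k+1)/2}/C$ to the expectation. These events are disjoint for
$$\tau=2^{-s}\sigma,\qquad s=1,\dots,\lfloor\log(N\sigma/\beta)\rfloor.$$
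Since $N\sigma/\beta\ge\sqrt N\ge7$, there are at least $(\log V)/C$ of them. Summing their contributions proves the theorem. ∎

Thus, for objectives of the form $\varphi(Bx)+d\cdot x$, the exponent $(k+1)/2$ in Theorem 7 cannot be lowered, and at least one factor $\log V$ is necessary. We do not know whether the second factor is necessary.
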